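\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\DR}{\Phi_{\mathrm{DR}}}
\newcommand{\NNN}{\Phi_{\mathrm{NNN}}}

\title{A Short Proof that Non-negative Elastic Net Decoding\\ Subsumes Dense Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense retriever returns the $k$ documents whose embeddings have the largest
inner products with a query. Non-negative elastic net (NNN) decoding instead
returns the support of a penalized non-negative fit of the query. Okajima, Ida,
Yoshida and Nakamura showed that, for suitable penalties, the second method
succeeds whenever the first does. Their proof builds a primal-dual witness and
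controls it through a Neumann series. We replace this argument with a single
chain of inequalities, which uses only that the ReLU function is non-decreasing.
No candidate solution is built, no matrix is inverted and no limit is taken. The
proof gives the whole theorem, including the original explicit penalties. It
also lowers the sufficient ridge penalty from $k/\delta+k-1$ to $k/\delta$,
where $2\delta$ is the score gap.
\end{abstract}

\section{Introduction}

Question answering systems and tool-using agents depend on a retrieval step that
picks a handful of items from a large collection \citep{lewis2020,qu2024}. This
step is usually carried out by dense retrieval, which ranks items by the inner
products of their embeddings with that of the query \citep{karpukhin2020}.

Such a ranking cannot account for overlap between the items it returns.
\citet{okajima2026} therefore proposed \emph{NNN decoding}, which fits the query
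by a non-negative combination of document embeddings under $\ell_1$ and squared
$\ell_2$ penalties. Their main theorem says that nothing is lost by the change:
if dense retrieval finds the relevant set of a query, then so does NNN decoding
for some pair of penalties. The corpus is arbitrary, and the penalties they
exhibit depend neither on its size nor on the embedding dimension.

Their proof estimates the individual coefficients of the fit. We observe that it
is easier to estimate the fitted vector. The decoder keeps a document exactly
when its score against the residual exceeds the $\ell_1$ penalty. If that penalty
sits in the middle of the score gap, a fitted vector shorter than half the gap
cannot move any score across it. The length of the fitted vector is bounded in
one line by summing the optimality conditions.

\subsection{Contributions}
\begin{enumerate}
\item We give a short, self-contained proof of the inclusion theorem of
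\citet{okajima2026}, valid for a range of ridge penalties that contains theirs
(Theorem~\ref{thm:inclusion}).
\item As a complement, we show that the short argument gives little away. In the
worst case, its ridge penalty is optimal up to a factor that tends to $2$ for
large $k$ and small gaps (Proposition~\ref{prop:sharp}).
\end{enumerate}

\subsection{Related Works}

\paragraph{NNN decoding.}
The inclusion, the midpoint choice of the $\ell_1$ penalty, and the example
showing that the inclusion can be strict are all due to \citet{okajima2026}, who
also point out that the decoder screens documents against the residual. Their
proof, the only earlier one we know, follows the primal-dual witness method of
\citet{wainwright2009}. We compare the two proofs in
Section~\ref{sec:discussion}.

\paragraph{The elastic net and marginal regression.}
In statistics, selection by inner products is called marginal regression;
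\citet{genovese2009} compare it with the Lasso. \citet{zou2005} noted that the
rescaled elastic net tends to the soft-thresholded inner products as the ridge
penalty tends to infinity; see also \citet[Section~3.1]{ke2022}. This limit
explains why the theorem should hold. By itself it does not give exact support
recovery at a finite penalty, since a coefficient can tend to zero without
vanishing.

\paragraph{Thresholding identities and monotonicity.}
It is well known that the optimality conditions of the elastic net can be written
as a thresholding equation; see \citet{demol2009} and
\citet[Theorem~2.1]{you2016}. Our equation~\eqref{eq:relu} is the non-negative
version of the latter, and we derive it directly. The monotonicity of proximal
maps such as the ReLU is classical \citep{moreau1965}, and so is the device of
bounding the solution of a monotone equation by pairing the equation with that
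solution. What we add is the observation that this bound, applied to the fitted
vector, proves the theorem with its explicit constants.

\subsection{Preliminaries}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm,
$\mathbb{S}^{d-1}$ for the unit sphere of $\mathbb{R}^d$, and $e_1,\dots,e_d$ for
the standard basis. The set of indices at which a vector $w$ is nonzero is
$\supp(w)$, and $[x]_+=\max(x,0)$ is the ReLU.

\section{Theoretical Analysis}

We recall the setting of \citet{okajima2026}, state the theorem with two
companion propositions, and prove the theorem in full.

\subsection{The two retrievers and their success sets}

The corpus is a matrix $U=[u_1,\dots,u_N]\in\mathbb{R}^{d\times N}$ with unit
columns. The query is a vector $v\in\mathbb{S}^{d-1}$, and the relevant set is
$S\subseteq[N]$ with $|S|=k\ge1$.

\paragraph{Dense retrieval.}
Put
\[
\alpha=\min_{i\in S}u_i^\top v,\qquad
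\beta=\max\bigl(\{0\}\cup\{u_j^\top v: j\notin S\}\bigr),\qquad
\delta=\frac{\alpha-\beta}{2}.
\]
Dense retrieval succeeds when all relevant scores are positive and exceed all
other scores. Its success set is therefore
\[
\DR(U,S)=\{v\in\mathbb{S}^{d-1}:\delta>0\}.
\]

\paragraph{NNN decoding.}
Given $\lambda_1,\lambda_2\ge0$, the decoder minimizes
\begin{equation}\label{eq:enet}
F(w)=\frac12\|Uw-v\|^2+\lambda_1\sum_{i=1}^N w_i+\frac{\lambda_2}{2}\|w\|^2
\qquad\text{over } w\in[0,\infty)^N .
\end{equation}
For $\lambda_2>0$ the function $F$ is strongly convex, so there is exactly one
minimizer. The success set $\NNN(U,S)$ consists of the $v\in\mathbb{S}^{d-1}$ for
which, for some $\lambda_1,\lambda_2\ge0$ not both zero, \eqref{eq:enet} has a
unique minimizer and its support is $S$.

\subsection{Main result}

\begin{theorem}\label{thm:inclusion}
For all $U$ and $S$, we have $\DR(U,S)\subseteq\NNN(U,S)$. More precisely, if
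$v\in\DR(U,S)$, $\lambda_1=(\alpha+\beta)/2$ and $\lambda_2\ge k/\delta$, then
the minimizer of \eqref{eq:enet} has support $S$.
\end{theorem}

\begin{proposition}[\citealp{okajima2026}]\label{prop:strict}
The inclusion is strict for some $U$ and $S$.
\end{proposition}

\begin{proposition}\label{prop:sharp}
For every $k\ge2$ and $\delta\in(0,1/6]$ there are $U$, $S$ and $v$ with these
values of $k$ and $\delta$ such that, whatever $\lambda_1\ge0$ is used, a
minimizer of \eqref{eq:enet} can have support $S$ only if
$\lambda_2\ge(k-1)\bigl(\frac1{2\delta}-2\sqrt2\bigr)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:inclusion}]
Let $c_i=u_i^\top v-\lambda_1$, so that $\delta\le c_i<1$ for $i\in S$ and
$c_i\le-\delta$ for $i\notin S$. Let $w$ be the minimizer, $y=Uw$ the fitted
vector, and $t_i=u_i^\top y$, so that $|t_i|\le\|y\|$.

The derivative $\partial_iF(w)=\lambda_2w_i-(c_i-t_i)$ is zero if $w_i>0$ and
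non-negative if $w_i=0$. In either case
\begin{equation}\label{eq:relu}
\lambda_2w_i=[c_i-t_i]_+ .
\end{equation}
Since the ReLU is non-decreasing, $t\,[c-t]_+\le t\,[c]_+$ for $t$ of either
sign. As $\|y\|^2=\sum_i t_iw_i$, we get
\begin{equation}\label{eq:key}
\lambda_2\|y\|^2=\sum_{i=1}^N t_i\,[c_i-t_i]_+
\;\le\;\sum_{i=1}^N t_i\,[c_i]_+
\;\le\;\|y\|\sum_{i\in S}c_i .
\end{equation}
Hence $|t_i|\le\|y\|<k/\lambda_2\le\delta\le|c_i|$ for every $i$. So $c_i-t_i$
has the sign of $c_i$, and \eqref{eq:relu} gives $\supp(w)=S$.
\end{proof}

The two propositions play no part in this proof. Each rests on an explicit
example, given in Appendix~\ref{app:proofs}.

\subsection{Discussion of the proof}\label{sec:discussion}

\paragraph{The steps that disappear.}
\citet{okajima2026} define a candidate supported on $S$ by inverting the
regularized Gram matrix of the relevant documents. They bound the off-diagonal
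part of the Gram matrix in the $\ell_\infty$ operator norm, expand the inverse in
a Neumann series, and compare the candidate with a decoupled approximation. Two
further estimates show that the candidate is positive on $S$ and satisfies the
dual constraints off $S$. Sufficiency of the KKT conditions then identifies it as
the minimizer, for $\lambda_2=k/\delta+k-1$.

The proof above starts from the minimizer itself, so it needs only the
first-derivative test on a half-line. Inner products between documents are never
estimated, and one sign comparison treats relevant and irrelevant documents
together. Since $k/\delta+k-1\ge k/\delta$, the original pair of penalties is
covered.

\paragraph{Why the corpus size does not enter.}
The customary way to bound an elastic net solution is the comparison
$F(w)\le F(0)$, used for instance by \citet{demol2009}. Here it gives
$\lambda_2\|w\|^2\le1$ and thus $\|y\|\le\sqrt{N/\lambda_2}$. Together with
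\eqref{eq:relu}, this turns the limit of \citet{zou2005} into a proof of the bare
inclusion. However, it asks for $\lambda_2>N/\delta^2$, and so loses the
independence of the corpus size that the original proof provides.
Inequality~\eqref{eq:key} keeps this independence at no extra cost. An irrelevant
document can be active only if $t_i<0$, and then its term in the first sum is
negative. All $N-k$ irrelevant documents can thus be dropped before we know that
they are inactive.

\section{Conclusion}

NNN decoding thresholds the scores of the residual, and monotonicity of the ReLU
keeps the residual within $k/\lambda_2$ of the query. These two facts suffice to
prove that it succeeds whenever dense retrieval does, with a ridge penalty of the
optimal worst-case order.

\paragraph{Limitations and future directions.}
As in the original theorem, the penalties depend on the query and its relevant
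set. Moreover $k/\delta\ge2k$, whereas the experiments of \citet{okajima2026} use
$\lambda_2\le1$. Theorem~\ref{thm:inclusion} therefore does not explain the gains
they observe. By Proposition~\ref{prop:sharp}, a guarantee in that range would
need further assumptions on the embeddings.

\appendix
\section{Proofs of the propositions}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
We check the example of \citet{okajima2026} for completeness. In $\mathbb{R}^3$
take $u_1=e_1$, $u_2=(e_1+e_2)/\sqrt2$, $u_3=e_3$, $S=\{2,3\}$ and
$v=\frac{2\sqrt2}{3}u_2+\frac13u_3$. Then
$u_1^\top v=\frac23>\frac13=u_3^\top v$, so $v\notin\DR(U,S)$.

Let $\lambda_2=0$ and $0<\lambda_1<\frac13$. The vector
$w=\bigl(0,\frac{2\sqrt2}{3}-\lambda_1,\frac13-\lambda_1\bigr)$ has support $S$
and residual $v-Uw=\lambda_1(u_2+u_3)$. Hence
$\nabla F(w)=\bigl(\lambda_1(1-1/\sqrt2),0,0\bigr)$, and
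$\nabla F(w)^\top(z-w)\ge0$ for all $z\ge0$. Since $U$ is invertible, $F$ is
strictly convex, so $w$ is the unique minimizer and $v\in\NNN(U,S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In $\mathbb{R}^2$ take $N=k+1$, $S=[k]$, $v=e_1$ and
\[
u_1=\dots=u_{k-1}=a=\frac{e_1+e_2}{\sqrt2},\qquad
u_k=b=2\delta e_1+\sqrt{1-4\delta^2}\,e_2,\qquad
u_{k+1}=-e_2 .
\]
Then $\alpha=2\delta$ and $\beta=0$, as required. Also $a^\top b\ge1/\sqrt2$,
because $b$ is a unit vector with non-negative entries.

Suppose that a minimizer $w$ has support $S$. Write $y=Uw=ma+xb$, where
$m=w_1+\dots+w_{k-1}>0$ and $x=w_k>0$. The conditions $\partial_{k+1}F(w)\ge0$
and $\partial_kF(w)=0$ give
\[
\frac{m}{\sqrt2}\;\le\;e_2^\top y\;\le\;\lambda_1\;\le\;2\delta-b^\top y
\;\le\;2\delta-\frac{m}{\sqrt2}-x .
\]
Thus $\lambda_1\le2\delta$ and $\sqrt2\,m+x\le2\delta$. In particular
$m\le\sqrt2\,\delta$ and $a^\top y\le m+x\le2\delta$. Summing
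$\partial_iF(w)=0$ over $i\le k-1$ now yields
\[
\sqrt2\,\delta\lambda_2\;\ge\;m\lambda_2
=(k-1)\Bigl(\frac1{\sqrt2}-a^\top y-\lambda_1\Bigr)
\;\ge\;(k-1)\Bigl(\frac1{\sqrt2}-4\delta\Bigr).
\]
Dividing by $\sqrt2\,\delta$ gives the claim.
\end{proof}

\end{document}
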